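\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sinc}{sinc}

\title{The Lowest Blocks:\\ A short proof that Minecraft kernels are universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Minecraft kernel is a multi-output covariance function whose spectral density consists of finitely many constant blocks. Simpson et al.\ (2021) showed that such spectra approximate any target in $L^1$, by invoking the density of simple functions and then averaging the target over rectangles. We give a proof that needs neither step. On each cube of a grid, we keep a value of the target spectrum that has the least norm. The result is a valid spectrum dominated by the target, and dominated convergence completes the proof. We also show that the theorem has to be read as stated here: the $L^1$ norm must be taken on spectra, and phase shifts are required exactly when the target is not even.
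\end{abstract}

\section{INTRODUCTION}

A Gaussian process model can only learn the dependencies that its family of kernels is able to express. Spectral mixture kernels \citep{wilson2013} obtain a rich family by writing the spectral density as a sum of simple components. With several outputs the spectral density becomes a matrix \citep{parra2017}, and an approximation must keep this matrix positive semidefinite at every frequency. \citet{simpson2021} introduced the Minecraft kernel for this purpose, building on the rectangular components of \citet{tobar2019}. Their main result, Theorem~3 of that paper, is that these kernels are dense in the $L^1$ sense among real multi-output stationary covariances.

Several routes to results of this kind are known. \citet{simpson2021} average the target spectrum over rectangles obtained from the density of simple functions. \citet[\S~2.3]{tobar2019} samples the spectrum at midpoints and appeals to the convergence of Riemann sums. His argument is the closest to ours, and it concerns band-limited kernels with one input and one output. \citet{loper2020} sample a matrix-valued spectrum at random frequencies and adapt a theorem on kernel density estimation. Their components may overlap, and their base kernel must be integrable, which rules out the sinc. Finally, \citet[Theorem~3]{astfalck2025} establishes density of matrix-valued B-spline spectra of any degree on the line, blocks being the case of degree zero.

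Our contribution is a proof of the Minecraft theorem with one explicit sequence and one passage to the limit. Blocks whose heights are \emph{values} of the target spectrum are automatically positive semidefinite. If the values are those of \emph{least norm}, the target also dominates its approximations, so there is no error term to estimate. For one output these are the step functions of Darboux's lower sums. The point is that their use survives for matrices, even though a set of matrices need not have a least element in the semidefinite order.

In \S~\ref{sec:background} we recall the spectral representation and settle the meaning of the theorem. The proof is in \S~\ref{sec:proof}. Two examples in \S~\ref{sec:examples} contrast our blocks with midpoint values and with averages, and \S~\ref{sec:conclusions} concludes.

\section{SPECTRAL KERNELS}\label{sec:background}

Let $K(r)=\operatorname{Cov}(f(x+r),f(x))$ be the covariance of a weakly stationary, mean-square continuous process $f$ with inputs in $\R^D$ and values in $\R^N$. We write $|\cdot|$ for the Frobenius norm and $\|S\|_1=\int_{\R^D}|S|$. Convergence in this norm is the same as $L^1$ convergence of every entry. The setting of \citet{simpson2021} is that of their Theorem~2, the following classical representation of integrable covariances \citep{cramer1940,yaglom1987}.

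\begin{theorem}[Cram\'er's theorem]\label{thm:cramer}
If $K$ is integrable, then its spectral density $S(\nu)=\int e^{-2\pi\ii\nu^\top r}K(r)\,dr$ is integrable, takes Hermitian positive semidefinite values, and satisfies
\begin{equation}\label{eq:cramer}
K(r)=\int_{\R^D}e^{2\pi\ii\nu^\top r}S(\nu)\,d\nu .
\end{equation}
Conversely, any integrable $S$ with Hermitian positive semidefinite values defines a (possibly complex) stationary covariance through \eqref{eq:cramer}.
\end{theorem}

Being the Fourier transform of a real integrable function, the spectral density of $K$ is continuous and obeys
\begin{equation}\label{eq:sym}
S(-\nu)=\overline{S(\nu)},
\end{equation}
where the bar denotes entrywise conjugation. In particular $|S|$ is even, and $S$ is real exactly when $K$ is even.

\subsection{Minecraft kernels}

Let $B_{\mu,w}$ be the uniform probability density on the open box with centre $\mu$ and side lengths $w_1,\dots,w_D>0$. Given Hermitian positive semidefinite amplitudes $A^1,\dots,A^Q$, a \emph{Minecraft spectrum} $T$ and its kernel $M$ are
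\begin{align}
T(\nu)&=\frac12\sum_{q=1}^Q\Big(A^qB_{\mu^q,w^q}(\nu)+\overline{A^q}\,B_{-\mu^q,w^q}(\nu)\Big),\label{eq:spectrum}\\
M_{ij}(r)&=\sum_{q=1}^Q|A^q_{ij}|\cos\big(2\pi r^\top\mu^q+\arg A^q_{ij}\big)\prod_{d=1}^D\sinc(w^q_dr_d),\label{eq:kernel}
\end{align}
with $\sinc x=\sin(\pi x)/(\pi x)$. Real amplitudes give the basic kernel of \citet[\S~3.1]{simpson2021}. Complex amplitudes give the version with phase shifts from the same section, with all delays equal to zero.

\subsection{The case for spectral norms and phase shifts}\label{sec:reading}

The original statement leaves two matters implicit. This subsection resolves them, and is not used in the proof.

The first is the norm. The original argument obtains $L^1$ convergence of spectra, and its last sentence transfers this to $L^1$ convergence of kernels. The Fourier transform is not continuous from $L^1$ to $L^1$, and that last assertion is in fact false.

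\begin{proposition}\label{prop:lag}
The only integrable Minecraft kernel is zero. Hence, if $K$ is integrable, $\|K-M\|_1=\infty$ for every non-zero Minecraft kernel $M$.
\end{proposition}
\begin{proof}
If $M$ is integrable, then $T$ agrees almost everywhere with a continuous function $g$. The set where $g$ avoids the finitely many values of $T$ is open and null, hence empty. As $\R^D$ is connected, $g$ is constant, and as $T$ has bounded support, $g=0$.
\end{proof}

Delays between channels cannot help, since they leave the diagonal entries of $M$ unchanged. The $L^1$ distance in the theorem must therefore be the distance between spectra, which is also the metric used by \citet{astfalck2025}. By \eqref{eq:cramer}, it controls the kernels at all lags:
\begin{equation}\label{eq:uniform}
\sup_r|K(r)-M(r)|\le\|S-T\|_1 .
\end{equation}

The second matter is symmetry. The original proof uses $S(-\nu)=S(\nu)$, which holds only when $K$ is even. For example, let $u$ be a process on $\R$ with covariance $e^{-|r|}$ and let $f(x)=(u(x),u(x-1))$. Then $K_{12}(-1)=1$ and $K_{12}(1)=e^{-2}$. Kernels with real amplitudes are even, so by \eqref{eq:uniform} they cannot approach this target, or any other that is not even. We shall treat even targets with real amplitudes, as the original proof does, and all other targets with phase shifts.

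\section{A SHORT PROOF OF UNIVERSALITY}\label{sec:proof}

\subsection{The lowest blocks}

We can now state and prove the theorem of \citet{simpson2021}, for any numbers of inputs and outputs.

\begin{theorem}\label{thm:main}
Let $K$ be an integrable real multi-output stationary covariance with spectral density $S$. There are Minecraft kernels $K_n$, each with pairwise disjoint blocks, whose spectra $S_n$ satisfy
\[
\|S-S_n\|_1\longrightarrow0 .
\]
In particular $K_n\to K$ uniformly. If $K$ is even, the amplitudes are real.
\end{theorem}

\begin{proof}
Cut $[-n,n]^D$ into closed cubes of side $1/n$. The origin is a vertex of this grid, so the cubes come in pairs $C\neq-C$. In each cube choose a point $\xi_C$ where the continuous function $|S|$ is least. Since $|S|$ is even, we may take $\xi_{-C}=-\xi_C$. Set
\[
S_n=S(\xi_C)\ \text{ in the interior of each cube } C,\qquad S_n=0\ \text{ elsewhere}.
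\]
By \eqref{eq:sym} this is a Minecraft spectrum, with amplitudes $2n^{-D}S(\xi_C)$, which are real if $K$ is even.

If $\nu$ avoids the countably many grid hyperplanes, then for all large $n$ the matrix $S_n(\nu)$ is the value of $S$ at a point within $\sqrt D/n$ of $\nu$. Thus $S_n\to S$ almost everywhere, by continuity. The choice of $\xi_C$ gives $|S_n|\le|S|$, so $\|S-S_n\|_1\to0$ by dominated convergence.
\end{proof}

For comparison, the original proof has four steps when written in full. It approximates $S$ by simple functions. It replaces their measurable level sets by one symmetric family of disjoint rectangles. It needs the averages of $S$ over these rectangles to converge as well. Finally it uses the convexity of the semidefinite cone to show that the averages are admissible. The first step is quoted there, and the second and third, which are standard, are left to the reader. None of the four occurs above.

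Nor do we need the truncation estimate and the theory of Riemann sums that would carry the argument of \citet{tobar2019} to unbounded spectra. The argument of \citet{loper2020}, which has the same hypothesis on $K$ as ours, uses Lebesgue differentiation, Hoeffding's inequality, the Borel--Cantelli lemma, the law of large numbers and Glick's lemma. For \citet{astfalck2025} we have compared statements only, and not the proof in his appendix.

\subsection{Non-integrable covariances}

Theorem~\ref{thm:main} covers every covariance to which the spectral representation in \citet{simpson2021} applies. Outside that setting there are covariances, such as those with long memory, whose spectral density exists but is discontinuous. Sampling handles these too, once it is confined to a set on which $S$ is continuous.

\begin{proposition}\label{prop:general}
The conclusions of Theorem~\ref{thm:main} hold for every real covariance of the form \eqref{eq:cramer} with $S$ integrable.
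\end{proposition}

\begin{proof}
After setting $S$ to zero on a symmetric null set, we may assume that it is positive semidefinite and satisfies \eqref{eq:sym} everywhere, and that it is real if $K$ is even. Given $\varepsilon>0$, there is a compact set $F=-F$ such that $S|_F$ is continuous and $\int_{\R^D\setminus F}|S|<\varepsilon$.

This is Lusin's theorem, and we include its standard proof \citep{oxtoby1980,feldman1981}. Fix a closed box $R$, a number $\delta>0$, and a countable base $U_1,U_2,\dots$ of open sets in $\C^{N\times N}$. By inner regularity of Lebesgue measure, there are compact sets $F_j\subset R\cap S^{-1}(U_j)$ and $F_j'\subset R\setminus S^{-1}(U_j)$ that together cover $R$ up to measure $2^{-j}\delta$. The compact set $F=\bigcap_j(F_j\cup F_j')$ covers $R$ up to measure $\delta$. Each $F\cap S^{-1}(U_j)=F\setminus F_j'$ is open in $F$, so $S|_F$ is continuous. For $R$ large and $\delta$ small we have $\int_{\R^D\setminus F}|S|<\varepsilon/2$, and we replace $F$ by $F\cap(-F)$.

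Now define $S_n$ as before, using any points $\xi_C\in C\cap F$ with $\xi_{-C}=-\xi_C$, and omitting the cubes that miss $F$. The $S_n$ are uniformly bounded and vanish outside a fixed bounded set. Away from the grid hyperplanes they tend to $S$ on $F$, by continuity, and to $0$ off $F$, because $F$ is closed. Dominated convergence gives $\|S-S_n\|_1\to\int_{\R^D\setminus F}|S|<\varepsilon$.
\end{proof}

\subsection{Parameterisation}

All channels share the same blocks, and all blocks have the same width. Each amplitude is a multiple of a value of $S$, so a target of rank at most $k$ at every frequency is approximated with amplitudes of rank at most $k$. For such targets, the low-rank parameterisation suggested by \citet[\S~3.3]{simpson2021} retains universality. If strictly positive definite amplitudes are wanted instead, adding $\eta I$ to each of the $Q$ amplitudes moves the spectrum by at most $\eta Q\sqrt N$ in $L^1$, and $\eta>0$ can be as small as we please.

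\section{EXAMPLES}\label{sec:examples}

The two examples below show what changes when the value of least norm is replaced by a more familiar choice.

\subsection{Midpoint values can diverge}

Take $D=N=1$, $\Lambda(t)=\max(1-|t|,0)$, and
\[
S(\nu)=\sum_{k\ge1}2^{-k}\,\Lambda(4^{-k}\nu)\cos^{2m_k}(2\pi4^k\nu),
\]
where the integer $m_k$ is so large that the $k$th term has integral at most $2^{-k}$. Then $S$ is even, non-negative and continuous, with $\|S\|_1\le1$. The transform of the $k$th term is $2^{-k}$ times a convex combination of translates of the probability density $4^k\sinc^2(4^kr)$. Hence $K$ is integrable and Theorem~\ref{thm:main} applies.

On the grid with $n=4^k$, the $k$th cosine power equals $1$ at every midpoint, and $\Lambda(4^{-k}\nu)$ is affine on every cell. The step function built from midpoint values therefore has integral at least $2^{-k}\int\Lambda(4^{-k}\nu)\,d\nu=2^k$, so its $L^1$ error is unbounded. Midpoints do work if one first fixes a window and then chooses a mesh adapted to $S$. The lowest blocks converge on the same grids for every integrable $K$.

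\subsection{Averages lose coherence}

Consider two channels with positive spectra $S_{11}=a$ and $S_{22}=b$, and with the largest possible cross-spectrum $S_{12}=\sqrt{ab}$. Their coherence $|S_{12}|/\sqrt{S_{11}S_{22}}$ is identically $1$, which is the regime that motivated the Minecraft kernel. Averaging over a cube $C$ produces the coherence
\[
\frac{\int_C\sqrt{ab}}{\sqrt{\int_Ca\,\int_Cb}} .
\]
By the Cauchy--Schwarz inequality this is less than $1$ unless $a/b$ is constant on $C$. The spectra of Theorem~\ref{thm:main} have coherence exactly $1$ on every block, for every $n$.

\section{CONCLUSIONS}\label{sec:conclusions}

The universality of Minecraft kernels follows from keeping, on each cube of a grid, a value of the target spectrum with the least norm. This one choice supplies both the positivity that makes the kernel valid and the domination that makes it converge. The convergence holds in $L^1$ for the spectra and uniformly for the kernels, hence also in $L^1$ over any bounded set of lags. By Proposition~\ref{prop:lag}, no construction can approximate a non-zero integrable covariance in $L^1$ over all lags.

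\end{document}
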